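# RATIO 1/4 FOR DYNAMIC NON-MONOTONE SUBMODULAR MAXIMIZATION WITH CONSTANT CONSISTENCY AND POLYLOGARITHMIC UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistent algorithm for submodular maximization maintains a valuable set of at most $k$ elements and changes few of them per update. For non-monotone objectives under insertions and deletions, the best known consistent algorithm has ratio about $0.172-\epsilon$, makes $\mathcal O(\log k/\epsilon^2)$ changes per update, and uses roughly $k^2$ queries per update. We improve all three dependencies with one algorithm, FILTEREDCORE. It is a $(1/4-\epsilon)$-approximation and makes $\mathcal O(1/\epsilon^3)$ changes at every update. Its expected amortized query complexity is $\min\{k,\log n\}\cdot\mathrm{poly}(\log k,1/\epsilon)$, where $n$ is the largest number of active elements. By a known bound for insertion-only streams, the constant $1/4$ is optimal for constant consistency. The main new tools are a coupling that reverses the coins of the optimal elements and a dynamic filter based on submodular *minimization*.

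## 1 INTRODUCTION

Summaries, recommendation lists and training subsets are often chosen by maximizing a submodular function over a changing collection. Replacing a chosen item has a cost. Dütting et al. (2024; 2025) therefore studied *consistent* algorithms, which bound the number of changes at every update. Dütting et al. (2026) extended the model to deletions for monotone objectives.

Two recent papers treat non-monotone objectives. Anonymous (2027) gives the fully dynamic algorithm CONSISTENTSAMPLE, with ratio $1/(3+2\sqrt2)-\epsilon$. Aggarwal (2026) reaches $1/4-\epsilon$ with constant consistency, but allows only insertions and uses polynomially many queries per update. That paper also proves that no algorithm with constant consistency exceeds $1/4$, and that any fixed larger ratio needs $k^{\Omega(1)}$ changes per update (Theorem 2 and Corollary 3 there). Two questions remain.

> ***Q1.*** *Is ratio $1/4-\epsilon$ with constant consistency still possible when elements can be deleted?*
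>
> ***Q2.*** *If so, do polylogarithmically many queries per update suffice?*

**Our Contributions.** The answer to both questions is yes.

- FILTEREDCORE is a fully dynamic $(1/4-\epsilon)$-approximation that is $\mathcal O(1/\epsilon^3)$-consistent on every execution.
- The same algorithm uses $\min\{k,\log n\}\cdot\mathrm{poly}(\log k,1/\epsilon)$ expected amortized queries. This is polylogarithmic in $n$ and $k$, and it is nearly linear in $k$ however large $n$ is.

| | Deletions | Ratio | Consistency | Amortized queries |
|---|---|---|---|---|
| Anonymous (2027) | yes | $0.1715\ldots-\epsilon$ | $\mathcal O(\log k/\epsilon^2)$ | $\mathcal O(k^2\log^4\frac k\epsilon+\frac{k}{\epsilon^2}\log^2\frac k\epsilon)$ |
| Aggarwal (2026) | no | $1/4-\epsilon$ | $\mathcal O(1/\epsilon^2)$ | $\mathrm{poly}(n,1/\epsilon)$ |
| Theorem 3.1 | yes | $1/4-\epsilon$ | $\mathcal O(1/\epsilon^3)$ | $\min\{k,\log n\}\,\mathrm{poly}(\log k,1/\epsilon)$ |

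Already for $\epsilon=0.07$, the ratio exceeds that of CONSISTENTSAMPLE and the consistency is an absolute constant. The polynomial in our query bound has large degree, and we make no claim of practical speed.

**Challenges and Techniques.** At random checkpoints we build a deletion-robust *core*, and we reserve a few positions for *residual* elements, which include all later arrivals. Aggarwal (2026) accepts an arrival with probability $1/2$ when its marginal is positive. Under deletions this rule is unstable, because one deletion can make many rejected elements profitable at once. Accepting a random half of the arrivals is stable, but it can destroy half the value of the core.

Our first step is to find a weaker requirement. We pass a random half of the residual elements to a *filter*. No subset of the accepted elements should decrease the value of the core, and the rejected elements should lie in a set that adds no value. Any filter with these properties suffices, however adaptive its decisions are. The proof compares two executions whose coins differ exactly on the optimal solution.

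Our second step is to obtain these properties from minimization. Let $g$ be the objective with the core included, and let $Z$ minimize $g$ over the sampled elements seen so far. Submodularity gives $g(Y\cup Z)\le g(Y)$ for every $Y$, and $g(U)\ge g(\emptyset)$ for every sampled set $U$ disjoint from $Z$. Deletions affect neither statement. We maintain an approximate version of $Z$ at several time scales. An element is accepted at most once per admission to the filter, so the number of scales does not enter the consistency bound.

Finally, the core must be built from a compressed instance without losing a constant factor. We start it from a *seed* that compensates for the optimal elements lost in compression. The right seed size depends on future updates, so we choose it by online gradient descent.

### 1.1 Additional Related Work

**Dynamic submodular maximization.** This line begins with Lattanzi et al. (2020) and Monemizadeh (2020). For non-monotone objectives, Banihashem et al. (2026) obtain $0.277-\epsilon$ with $\mathrm{poly}(k,1/\epsilon)$ queries, and Hajiaghayi (2026) exceeds $1/4$ for the unconstrained problem with $\widetilde{\mathcal O}(n^\gamma)$ queries for every fixed $\gamma>0$. These results do not bound consistency.

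**Consistent submodular maximization.** For monotone objectives, Dütting et al. (2026) obtain $1/2-\mathcal O(\epsilon)$ with $\mathcal O(1/\epsilon^2)$ consistency under deletions. Fu et al. (2026) show that $2-\sqrt2$ is the optimal polynomial-query ratio under insertions.

**Borrowed ideas.** Random checkpoints with gradual replacement come from Dütting et al. (2025). Our compression follows Lattanzi et al. (2020) and Banihashem et al. (2023; 2024), with the singleton bands, quantile rule and suffix records of Anonymous (2027). Threshold solutions that contain each element with small probability appear in Chekuri et al. (2015) and Alaluf et al. (2020). The core combines sample greedy (Feldman et al., 2017) with inverse-marginal sampling (Zhang et al., 2022), and its guarantee plays the role of the checkpoint inequality of Aggarwal (2026). Our coupling is related to the analysis of a uniformly random set by Feige et al. (2011). The two disjoint sets in SCREEN follow Han et al. (2020).

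### 1.2 Preliminaries

We use the model of Anonymous (2027). The function $f:2^V\to\mathbb R_{\ge0}$ is submodular with $f(\emptyset)=0$. Write $f(U\mid Y)=f(U\cup Y)-f(Y)$ and $y^+=\max\{y,0\}$. An oblivious adversary inserts and deletes elements, inserting each at most once. The active set after update $t$ is $X_t$, with $X_0=\emptyset$, and $\mathrm{OPT}_t=\max\{f(S):S\subseteq X_t,\ |S|\le k\}$. An algorithm is $c$-consistent if its outputs always satisfy $|S_t\triangle S_{t-1}|\le c$.

As in that paper, cost is measured in value queries, and a query may contain deleted elements. Logarithms in asymptotic bounds are at least $1$. Nonnegative submodular functions are subadditive. We use three further facts.

**Fact 1.** Let $h$ be submodular. Order a set $U$, and let $w(u)$ be the marginal of $u$ with respect to its predecessors. Then $h(U')\ge h(\emptyset)+w(U')$ for all $U'\subseteq U$, with equality for $U'=U$. This follows by telescoping.

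**Fact 2** (Buchbinder et al., 2014). Let $h\ge0$ be submodular. If a random set $W$ contains each element with probability at most $p$, then $\mathbb E[h(W)]\ge(1-p)h(\emptyset)$.

**Fact 3** (Axelrod et al., 2020, Theorem 1). Given a submodular $h:2^{[m]}\to[-1,1]$ and $\xi>0$, one can compute a random set $U$ with $\mathbb E[h(U)]\le\min h+\xi$ using $m\xi^{-2}\,\mathrm{poly}(\log m,\log(1/\xi))$ queries.

## 2 ALGORITHM DESIGN

Fix $\epsilon\in(0,1/4)$ and put $\alpha=1/\lceil25/\epsilon\rceil\le1/100$. We assume $k\ge\alpha^{-3}$; smaller $k$ is treated in Appendix B.1. Let
$$q=\lceil\alpha k\rceil,\qquad d=\lfloor\alpha^2k\rfloor,\qquad \kappa=k-5q .$$
Then
$$\alpha^2k/2\le d\le\alpha q,\qquad \kappa\ge(1-6\alpha)k\ge q,\qquad \alpha\kappa\le q-1. \tag{1}$$

### 2.1 OVERALL ALGORITHM

**Algorithm 1** FILTEREDCORE

Draw a uniform offset modulo $d$. The checkpoints are time $0$ and all times congruent to the offset. Set $S_0=\emptyset$, and run line 2 at time $0$. At each update $t$:

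1. Pass the update to the bands of Section 2.2.
2. If $t$ is a checkpoint, compute the top set $D$, the candidates $C$ and the seeds. Set $(I,E)\leftarrow$ BUILDCORE. Start a new FILTER for $g(U)=f(I\cup U)$. Declare the elements of $(D\cup E)\setminus I$ residual, replacing the old residual elements.
3. If $t$ is not a checkpoint and inserts an element, declare that element residual.
4. Toss a fresh fair coin for each newly residual element, and insert those with heads into FILTER one by one. Forward any deletion of an element of FILTER.
5. Let $T$ be the output of FILTER. The *target* is $\widehat S_t=(I\cap X_t)\cup T$.
6. Starting from $S_{t-1}\cap X_t$, make $15+\lceil2k/(\alpha d)\rceil$ single-element changes toward $\widehat S_t$, removals first, stopping if $\widehat S_t$ is reached. Output the result $S_t$.

### 2.2 DYNAMIC COMPRESSION

Let
$$B=1+\lfloor\log_2(k/\alpha)\rfloor,\quad G=3+\lceil\log_{1+\alpha}(k/\alpha)\rceil,\quad \rho=\frac{\alpha}{16B^2G},\quad M=\lceil k/\rho\rceil .$$
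For each integer power $\tau$ of $1+\alpha$, *band* $\tau$ consists of the elements with $\tau\le f(\{u\})\le k\tau/\alpha$. An element lies in at most $G$ bands.

Each band keeps a list of records and an ordered set $Y^\tau$. Initially $Y^\tau$ is empty and there is one terminal record $(\emptyset,\emptyset)$. The weight $w(u)$ of $u\in Y^\tau$ is its marginal with respect to its predecessors.

**Algorithm 2** BUILDBAND$(Y,U)$ for band $\tau$

1. If $|Y|=k$, set $Y^\tau\leftarrow Y$ and stop.
2. Let $P=\{u\in U:f(u\mid Y)\ge\tau\}$. Append the record $(Y,P)$.
3. If $|P|<M$, call the record *terminal*, set $Y^\tau\leftarrow Y$ and stop.
4. Give $u\in P$ the index $i\in\{1,\dots,B\}$ with $2^{i-1}\tau\le f(u\mid Y)<2^i\tau$. Let $F$ be a largest class of equal index.
5. While $|Y|<k$ and more than half of $F$ still has its marginal in the range of that class, append a uniformly random such element to $Y$.
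6. Call BUILDBAND$(Y,P)$.

A record $(Y,P)$ *expires* after $\lceil\rho\max\{|P|,M\}\rceil$ further updates of its band. When records expire, we take the first such record $(Y,P)$ and discard it and all its successors. We then call BUILDBAND$(Y,U)$, where $U$ consists of the active band elements that lie in $P$ or were inserted after that record was created.

At a checkpoint $t_0$, let $D$ be the $d$ active elements of largest singleton value, or all active elements if there are fewer. Ties follow a fixed order. Let $\Delta$ be the largest singleton value in $X_{t_0}\setminus D$, or $0$ if this set is empty. Let $\mathcal T$ be the set of thresholds in $[\alpha\Delta/k,(1+\alpha)\Delta]$, so $|\mathcal T|\le G$.

For $\tau\in\mathcal T$ with $|Y^\tau|<k$, let $C^\tau$ consist of the active band elements that lie in the terminal pool or were inserted after its creation. Define the *candidates* and the *neglected* elements by
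$$C=\Big(\bigcup_\tau C^\tau\Big)\setminus D,\qquad N=X_{t_0}\setminus(C\cup D).$$
Thus $|C|\le2GM$.

For real $x\in(0,k]$, let $\tau_x$ be the smallest $\tau\in\mathcal T$ with $|Y^\tau|<x$. If $\tau_x=\min\mathcal T$, the *seed* $Y_x$ is $Y^{\tau_x}$. Otherwise $Y_x$ is the more valuable of $Y^{\tau_x}$ and the first $\lceil x\rceil$ elements of $Y^{\tau_x/(1+\alpha)}$.

If $\Delta=0$, we take $\mathcal T$, $C$, $I$, $E$ and all seeds to be empty. In that case $\tau_x$ and the number $\sigma$ below are $0$.

### 2.3 CORE CONSTRUCTION

EXTEND adds up to $p$ candidates to a seed by sample greedy. It postpones elements of large marginal at random, which protects the core against deletions.

**Algorithm 3** EXTEND$(Y,p)$

1. Set $I\leftarrow Y$, $U\leftarrow C\setminus Y$ and $\theta\leftarrow\theta_{\min}:=\alpha\Delta/k$.
2. While $|I\setminus Y|<p$ and some $u\in U$ has $f(u\mid I)\ge\theta_{\min}$:
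   - Select and remove $u\in U$ whose marginal $w(u):=f(u\mid I)$ is at least $\theta_{\min}$ and within a factor $1+\alpha$ of the largest marginal in $U$.
   - With probability $\min\{1,\theta/w(u)\}$, *test* $u$: toss a fair coin, add $u$ to $I$ on heads, and discard it on tails.
   - Otherwise *postpone* $u$. If $q$ elements are now postponed, return them all to $U$ and double $\theta$.
3. Let $\sigma$ be the least weight in $I\setminus Y$ if $|I\setminus Y|=p>0$, and let $\sigma=0$ otherwise.
4. Let $E$ be the set of untested $u\in C\setminus Y$ with $f(u\mid I)>(1+\alpha)\sigma+\theta_{\min}$. Return $(I,E,\sigma)$.

BUILDCORE runs $\ell=\alpha^{-4}$ rounds with fresh randomness, starting from $x_1=q$. Round $r$ computes
$$(I_r,E_r,\sigma_r)=\text{EXTEND}\big(Y_{x_r},\ \kappa+2q-\lceil x_r\rceil\big),\qquad z_r=2\sigma_r-\tau_{x_r}.$$
The next size $x_{r+1}$ is the point of $[q,\kappa]$ nearest to $x_r-kz_r/(z_1^2+\dots+z_r^2)^{1/2}$, with $0/0=0$. BUILDCORE returns $(I_r,E_r)$ for a uniformly random round $r$.

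### 2.4 RESIDUAL FILTER

Appendices A.3 and A.4 construct the filter and prove the following guarantee.

**Proposition 2.1.** *Let $g\ge0$ be submodular. Fix a sequence of at most $k$ insertions and deletions, with each element inserted at most once. Let $R_t$ be the active set after step $t$, and let $\Lambda_t=\max_{U\subseteq R_t}g(U)$.* FILTER *maintains $T_t\subseteq R_t$ with at most $15$ changes per step, and its first $t$ steps use $t\cdot\mathrm{poly}(\log k,1/\alpha)$ queries. For each $t$ there is a random set $Z_t$ of previously inserted elements such that $R_t\subseteq T_t\cup Z_t$ and*
$$\text{(a)}\ \ \mathbb E\Big[g(\emptyset)-\min_{U\subseteq T_t}g(U)\Big]\le\alpha\Lambda_t,\qquad\text{(b)}\ \ \mathbb E\Big[\max_{Y\supseteq T_t}g(Z_t\mid Y)\Big]\le\alpha\Lambda_t .$$

In (b), the set $Y$ may contain elements that the filter has never seen.

## 3 THEORETICAL ANALYSIS

This section outlines the argument and omits errors of order $\alpha\,\mathrm{OPT}_t$. Complete proofs are in Appendices A and B.

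**Approximation Ratio.** Let $O$ be a best active set of size at most $\kappa$. Put $O'=O\setminus N$ and $x^*=\max\{q,|O\cap N|\}$. Compression gives
$$f(O)\lesssim f(O'\cup Y_x)+2f(Y_x)+\tau_x(x^*-x).$$

Now run the filter a second time with the coins of $O$ reversed, obtaining $T'$ and $Z'$. Every residual element of $O$ is sampled in one of the two runs, so it lies in $W=I\cup T\cup T'\cup Z\cup Z'$. Proposition 2.1 and submodularity give $f(W)\lesssim g(T)+g(T')-f(I)$. The term $f(I)$ pays for the optimal candidates missing from $W$, with a surplus of $f(Y_x)+\sigma(x^*-x)$. Fact 2 gives $\mathbb E[f(W\cup O')]\ge f(O'\cup Y_x)/2$. Together these bounds yield
$$4\,\mathbb E[g(T)]\gtrsim f(O)+\mathbb E[(2\sigma-\tau_x)(x^*-x)].$$
The regret bound for BUILDCORE shows that the last term is at least $-\mathcal O(\alpha)\mathrm{OPT}_t$.

**Consistency.** Between checkpoints the target changes by at most $15$ elements per update. After a checkpoint, $\mathcal O(\alpha^{-3})$ changes per update suffice to reach the new target within $\alpha d$ updates. A fixed time falls in such a handover with probability at most $\alpha$.

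**Query Complexity.** A band has at most $\min\{k,\log n\}\cdot\mathrm{poly}(\log k,1/\alpha)$ records, each with amortized cost $\mathrm{poly}(\log k,1/\alpha)$. A core and its filter together cost $k\cdot\mathrm{poly}(\log k,1/\alpha)$ queries and serve $d=\Theta(\alpha^2k)$ updates.

**Theorem 3.1.** *For every $\epsilon\in(0,1/4)$,* FILTEREDCORE *maintains $S_t\subseteq X_t$ with $|S_t|\le k$ and*
$$\mathbb E[f(S_t)]\ge(1/4-\epsilon)\,\mathrm{OPT}_t\qquad\text{for every }t.$$
*It is $\mathcal O(1/\epsilon^3)$-consistent on every execution. Its expected amortized query complexity is $\min\{k,\log n\}\cdot\mathrm{poly}(\log k,1/\epsilon)$.*

## 4 CONCLUSION

The optimal limiting ratio for constant consistency remains $1/4$ when deletions are allowed and updates are restricted to polylogarithmically many amortized queries. It is open whether the consistency can be lowered to the $\mathcal O(1/\epsilon^2)$ known for insertions, and whether the factor $\min\{k,\log n\}$ is necessary.

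# APPENDIX

## A SUPPORTING ALGORITHMS AND ANALYSIS

In Appendices A.1 and A.2, fix the offset, a checkpoint $t_0$, and a time $t\in[t_0,t_0+d]$. Then $D$, $\Delta$ and $\mathcal T$ are deterministic. If $\Delta>0$, one of the $d+1$ best singletons survives until $t$. Hence $\Delta\le\mathrm{OPT}_t$.

### A.1 The BUILDBAND Subroutine

**Lemma A.1.** *Maintaining all bands takes $\min\{k,\log n\}\cdot\mathrm{poly}(\log k,1/\alpha)$ amortized queries.*

*Proof.* To implement line 5, scan a random permutation of $F$ and append each element whose marginal is still in range, up to size $k$. Marginals only decrease, so each appended element is uniform among those currently in range. Then find the prefix at which line 5 stops by binary search. This costs $\mathcal O(|P|\log k)$ queries.

Let $\Phi$ be the sum of the indices in a record's pool, so $|P|\le\Phi\le B|P|$. Suppose a record with pool $P$ has a successor with potential $\Phi'$. At least $|F|/2\ge|P|/(2B)$ elements of $P$ have a lower index in the successor or are absent from it. No index has increased. The successor's pool contains at most $\rho|P|$ elements outside $P$, since these were inserted during the life of the earlier record. Thus
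$$\Phi'\le\Phi-\frac{|P|}{2B}+B\rho|P|\le\Big(1-\frac1{4B^2}\Big)\Phi .$$
So a band has $\mathcal O(B^2\log(nB))$ records. It also has at most $k+1$ records, because each non-terminal record appends an element.

By the same inequality, rebuilding from a record with $m=\max\{|P|,M\}$ costs $\mathcal O(B^3m\log k)$ queries. Charge this to the at least $\rho m$ band updates during that record's life. An update is charged at most once per live record in each of at most $G$ bands. □

Define
$$\omega=\sum_{\tau\in\mathcal T}w(Y^\tau\setminus X_t),\qquad\Gamma=\mathrm{OPT}_t+\omega,\qquad Y^*=\bigcup_{\tau\in\mathcal T}Y^\tau,$$
using the band states at $t_0$ and each band's own weights. By Fact 1, every prefix of every $Y^\tau$ with $\tau\in\mathcal T$ has value at most $\Gamma$.

**Lemma A.2.** *We have $\mathbb E[\omega]\le\alpha\,\mathrm{OPT}_t$, and $\Pr[u\in Y^*]\le\alpha$ for every $u$.*

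*Proof.* A record is discarded only when it or a predecessor expires. Whether it is live at $t_0$ is therefore determined, before its own random choices, by the history and the fixed update sequence.

Consider a non-terminal record that will be live at $t_0$, and let $m=|P|\ge M$. At most $\rho m+d\le2\rho m$ elements of $P$ lie outside $X_t$. Each choice of this record is uniform on more than $m/(2B)$ elements whose marginals are within a factor $2$. Given the preceding history, the expected weight it contributes outside $X_t$ is thus at most $8B\rho$ times its expected weight. It equals a given $u$ with probability at most $2B/M\le2B\rho/k$.

Sum over the choices of these records, of which there are at most $k$ per band. This gives $\Pr[u\in Y^\tau]\le2B\rho\le\alpha/G$. For $\omega_\tau=w(Y^\tau\setminus X_t)$ it gives
$$\mathbb E[\omega_\tau]\le8B\rho\,\mathbb E[f(Y^\tau)]\le8B\rho\,(\mathrm{OPT}_t+\mathbb E[\omega_\tau]).$$
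Hence $\mathbb E[\omega_\tau]\le16B\rho\,\mathrm{OPT}_t\le\alpha\,\mathrm{OPT}_t/G$. Now sum over $\mathcal T$. □

The next lemma shows how a seed compensates for the neglected elements.

**Lemma A.3.** *The seeds are well defined, and $x\tau_x\le2\Gamma$. For every fixed feasible $O\subseteq X_t$ there is a random variable $\zeta\ge0$, determined by the band states, such that $\mathbb E[\zeta]\le5\alpha\,\mathrm{OPT}_t$ and, for all $x\in(0,k]$,*
$$f(O)\le f\big((O\setminus N)\cup Y_x\big)+2f(Y_x)+\tau_x\big(|O\cap N|-x\big)+\zeta. \tag{2}$$

*Proof.* If $\Delta=0$, all elements of $N$ have singleton value zero, and $\zeta=0$ works. Assume $\Delta>0$.

The largest $\tau\in\mathcal T$ exceeds $\Delta$, so its band has at most $d$ active elements. A live non-terminal record has at least $(1-\rho)M>d$ active elements. Hence this $Y^\tau$ is empty, and $\tau_x$ exists.

If $\tau_x=\min\mathcal T$, then $x\tau_x\le(1+\alpha)\alpha\Delta$. Otherwise $x\tau_x\le(1+\alpha)f(Y_x)$, since every weight in a band is at least its threshold. In both cases
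$$x\tau_x\le f(Y_x)+3\alpha\Gamma\le2\Gamma. \tag{3}$$

By induction, every call BUILDBAND$(Y,U)$ has in $U$ all active band elements with $f(u\mid Y)\ge\tau$. So if $|Y^\tau|<k$, every active band element outside $C^\tau$ satisfies $f(u\mid Y^\tau)<\tau$. For $\tau\in\mathcal T$, an element $u\in N$ has $f(\{u\})\le\Delta\le k\tau/\alpha$. It therefore lies in the band or has singleton value below $\tau$. Consequently $f(u\mid Y^{\tau_x})<\tau_x$ for all $u\in N$.

Let $\zeta_0=f(O)-\min_{Y\subseteq Y^*}f(O\cup Y)\ge0$. Apply Fact 2 to the minimizing set, using Lemma A.2. This gives $\mathbb E[\zeta_0]\le\alpha f(O)$. By submodularity and subadditivity,
$$f(O)-\zeta_0\le f(O\cup Y_x\cup Y^{\tau_x})\le f\big((O\setminus N)\cup Y_x\big)+f(Y^{\tau_x})+\tau_x|O\cap N|.$$
Now $f(Y^{\tau_x})\le f(Y_x)$ and (3) give (2) with $\zeta=\zeta_0+3\alpha\Gamma$. Finally, $\mathbb E[\zeta]\le(\alpha+3\alpha(1+\alpha))\mathrm{OPT}_t\le5\alpha\,\mathrm{OPT}_t$. □

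### A.2 The EXTEND and BUILDCORE Subroutines

**Lemma A.4.** *Condition on the band states and on $x\in[q,\kappa]$. Let $p=\kappa+2q-\lceil x\rceil$ and $(I,E,\sigma)=$* EXTEND$(Y_x,p)$. *Put $H=I\setminus Y_x$ and $\omega'=w(H\setminus X_t)$.*

*(i) We have $|E|<q$ and $\sigma\le\mathrm{OPT}_t/q$, and the call uses $\mathcal O(G|C|+1)$ queries.*

*(ii) We have $\mathbb E[\omega']\le9\alpha\,\mathrm{OPT}_t$.*

*(iii) For every fixed $O$ with $|O|\le k$,*
$$\mathbb E\Big[f(I)-\sum_{u\in(O\cap C)\setminus E}f(u\mid I)^+\Big]\ge f(Y_x)+\mathbb E[\sigma]\big(p-(1+\alpha)|O\cap C|\big)-\alpha\,\mathrm{OPT}_t .$$

*Proof.* The case $\Delta=0$ is trivial. By Fact 1, $w(H\cap X_t)\le\mathrm{OPT}_t$ always.

(i) Suppose $|H|=p$. When the element of weight $\sigma$ was selected, all marginals in $U$ were at most $(1+\alpha)\sigma$. So every element of $E$ was postponed at that moment. If $|H|<p$, every element of $E$ is postponed at termination. Either way $|E|<q$. If $\sigma>0$, then $H$ has at least $p-d\ge q$ elements in $X_t$, so $q\sigma\le\mathrm{OPT}_t$.

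Implement selection lazily. Keep an upper bound on each marginal and re-evaluate the element of $U$ with the largest bound. Select it unless its marginal has fallen by more than a factor $1+\alpha$ or below $\theta_{\min}$; otherwise update its bound. Bounds start at most $\Delta$, so an element fails $\mathcal O(G)$ times. It is selected at most once per value of $\theta$. There are $\mathcal O(G)$ such values, because nothing is postponed once $\theta\ge\Delta$.

(ii) A selection of $u$ adds conditional expected weight $\frac12\min\{\theta,w(u)\}$ to $H$. Let $\theta_{\rm end}$ be the last value of $\theta$. All values of $\theta$ sum to at most $2\theta_{\rm end}$, and $|C\setminus X_t|\le d$. Hence $\mathbb E[\omega']\le d\,\mathbb E[\theta_{\rm end}]$.

If $\theta_{\rm end}>\theta_{\min}$, then $q$ elements were postponed while $\theta=\theta_{\rm end}/2$. Each had $w(u)>\theta$, and at least $q-d\ge q/2$ of them lie in $X_t$. Summing over the selections of elements of $X_t$ gives
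$$\mathrm{OPT}_t\ge\mathbb E[w(H\cap X_t)]\ge\frac q8\,\mathbb E\big[\theta_{\rm end}\mathbf 1\{\theta_{\rm end}>\theta_{\min}\}\big].$$
Therefore $\mathbb E[\omega']\le d\theta_{\min}+8(d/q)\mathrm{OPT}_t\le9\alpha\,\mathrm{OPT}_t$.

(iii) Let $\overline H$ be the tested elements with tails, weighted by their marginals when tested. Put $c=|O\cap C|$ and $h=|O\cap H|$. Elements of $I$ contribute zero to the sum in (iii), so that sum is at most
$$w(O\cap\overline H)+\big((1+\alpha)\sigma+\theta_{\min}\big)(c-h).$$
Also $f(I)\ge f(Y_x)+w(O\cap H)+\sigma(p-h)$. Each weight is fixed before its coin is tossed, so $\mathbb E[w(O\cap\overline H)]=\mathbb E[w(O\cap H)]$. Subtract, and use $k\theta_{\min}\le\alpha\,\mathrm{OPT}_t$. □

The next lemma is the standard regret bound for adaptive gradient descent (Zinkevich, 2003; Streeter and McMahan, 2010).

**Lemma A.5.** *On every execution of* BUILDCORE, *every $x^*\in[q,\kappa]$ satisfies $\frac1\ell\sum_rz_r(x_r-x^*)\le3\alpha\Gamma$.*

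*Proof.* Ignore initial rounds with $z_r=0$, and put $\eta_r=k/(z_1^2+\dots+z_r^2)^{1/2}$. Projection does not increase distances, so
$$z_r(x_r-x^*)\le\frac{(x_r-x^*)^2-(x_{r+1}-x^*)^2}{2\eta_r}+\frac{\eta_rz_r^2}2 .$$
Since $\eta_r$ is nonincreasing, the first terms sum to at most $k^2/(2\eta_\ell)$. The second terms sum to at most $k(\sum_rz_r^2)^{1/2}$. Lemmas A.3 and A.4(i) give $|z_r|\le2\Gamma/q$. The average is therefore at most $3k\Gamma/(q\sqrt\ell)\le3\alpha\Gamma$. □

### A.3 The FILTER and SCREEN Subroutines

Here and in Appendix A.4 we use the notation of Proposition 2.1, so $t$ counts filter steps. Let $v=g(\emptyset)$. If $v=0$, then $T_t=R_t$ and $Z_t=\emptyset$ satisfy the proposition. Assume $v>0$, and set
$$J=1+\lceil\log_2(5k)\rceil,\qquad\lambda=\lceil40J/\alpha\rceil,\qquad\pi_j=\frac{v}{\lambda2^j}.$$

Step $t$ consists of the five *slots* $5t-4,\dots,5t$. Each active element is in either the *admitted set* $A$ or a first-in-first-out queue $Q$. Its *stamp* is the slot of its latest admission. Its *age* in slot $s$ is $s-\mathrm{stamp}+1$. It is also marked either *held* or *released*.

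To *admit* $u$, put it in $A$, renew its stamp, remove it from $T$ if present, and mark it held. The sets $L_0,\dots,L_J$ are initially empty, and $L_J$ remains empty.

**Algorithm 4** FILTER, slot $s$

1. In the first slot of a step, apply the update. An inserted element is admitted. A deleted element leaves $A$, $Q$ and $T$, but not the sets $L_j$. In each other slot, remove the head of $Q$, if any, and admit it.
2. For each $j<J$ with $2^j\mid s$, run SCREEN$(s,j)$ and give this call a uniformly random *due slot* in $\{s,\dots,s+2^j-1\}$. For every call due now, move its flagged elements that are in $A$ to the tail of $Q$.
3. For each $j<J$ with $2^j\mid s$, in decreasing order, perform a *level-$j$ minimization*. Let $P=A\setminus L_{j+1}$. Using Fact 3, minimize
$$\varphi(U)=g(U\mid L_{j+1})-\pi_j|U|\qquad(U\subseteq P)$$
with expected additive error at most $v/\lambda^{11}$. Replace the result $U$ by $P$ if $\varphi(P)<\varphi(U)$. Set $L_j\leftarrow L_{j+1}\cup U$.
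4. Release each held active element $u$ with $u\notin L_j$, where $j$ is defined by $2^j\le\mathrm{age}(u)<2^{j+1}$.
5. Add to $T$ the two youngest released active elements outside $T$, or all of them if there are fewer.

A slot removes at most one element from $T$ and adds at most two. So a step makes at most $15$ changes. Stamps are distinct, and an element of $A$ has been in $A$ continuously since its stamp.

Fact 3 requires a bounded range, whereas short-lived elements can make $g$ much larger than $v$. SCREEN sends such elements to the queue. It does the same for elements whose marginal is too negative for their age. For a set $U$, write $U_{<u}$ for its elements with smaller stamp than $u$.

**Algorithm 5** SCREEN$(s,j)$

1. Let $b=2^j$. The *block* $F$ consists of the elements of $A$ with stamps in $(s-b,s]$. Set $K_1=K_2=\emptyset$.
2. For each $u\in F$ in turn, let $w(u)=\max_{i\in\{1,2\}}g(u\mid K_i)$. If $w(u)\le0$, do nothing. If $w(u)>0$, add $u$ to a maximizing $K_i$ with probability $\min\{1,\lambda^2v/(b\,w(u))\}$, and flag it otherwise.
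3. If $w(K_1\cup K_2)>\lambda^4v$, flag all of $F$ and stop.
4. Let $F'$ be the elements of $F$ not flagged in line 2. Flag each $u\in F'$ with $g\big(u\mid(A\setminus F)\cup F'_{<u}\big)<-\lambda^8v/b$.

**Lemma A.6.** *After line 2 of every slot of* FILTER:

*(i) $g(U)\le\lambda^5v$ for all $U\subseteq A$;*

*(ii) $g(u\mid A_{<u})\ge-4\lambda^8v/\mathrm{age}(u)$ for all $u\in A$.*

*Proof.* Consider a call of SCREEN that reaches line 4, and let $U\subseteq F'$. An element $u\in K_2$ has $g(u\mid K_1)\le w(u)$. An element of $F'\setminus(K_1\cup K_2)$ has nonpositive marginal to $K_1$. Thus $g(U\cup K_1)\le v+w(K_1\cup K_2)$, and likewise for $K_2$. Since $K_1$ and $K_2$ are disjoint,
$$g(U)\le g(U\cup K_1)+g(U\cup K_2)\le4\lambda^4v. \tag{4}$$

Say that an element has *class* $j$ if $2^{j+1}-1\le\mathrm{age}<2^{j+2}-1$. If $u\in A$ has class $j$, the level-$j$ screening of its block has been run and its due slot has been reached. So that call did not flag $u$.

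The stamps of class $j$ span at most $2^{j+1}$ slots and meet at most three level-$j$ blocks. Hence $A$ is covered by $3J$ sets satisfying (4). Subadditivity and $12J\le\lambda$ give (i).

For (ii), consider the same call for $u$. Every element of the current $A_{<u}$ was in $A$ at that call, with its current stamp. None was flagged by the call, since it would have left $A$ at the due slot. So $A_{<u}$ is contained in the set against which $u$ was tested in line 4. Submodularity and $2^j>\mathrm{age}(u)/4$ give (ii). □

Screening may flag many elements, but it flags few of those active at any fixed step.

**Lemma A.7.** *The queue is nonempty at the end of step $t$ with probability at most $80J^2\Lambda_t/(\lambda^2v)$.*

*Proof.* Let $\mu=\Lambda_t/v\ge1$. We first bound the expected number of elements of the fixed set $R_t$ flagged by one call of SCREEN.

- Line 2 flags $u$ only if $w(u)>\lambda^2v/b$. Each such $u\in R_t$ adds conditional expected weight $\lambda^2v/b$ to $(K_1\cup K_2)\cap R_t$. By Fact 1, this set has weight at most $2\Lambda_t$. The expected count is thus at most $2\mu b/\lambda^2$.
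- We have $\mathbb E[w(K_1\cup K_2)]\le\lambda^2v$. By Markov's inequality, line 3 flags at most $b/\lambda^2$ elements in expectation.
- Let $F^+$ be the elements with positive marginal in line 4. By Fact 1 and $g\ge0$, the negative marginals there have total magnitude at most $g((A\setminus F)\cup F^+)$. This is at most $2\lambda^5v$, by (4) and Lemma A.6(i) for the preceding slot. So line 4 flags at most $2b/\lambda^3\le b/\lambda^2$ elements.

The total is at most $4\mu b/\lambda^2$. A given slot can be the due slot of at most one call per level, and this has probability $1/b$. Hence the expected number of entries into $Q$ by elements of $R_t$ is at most $4\mu J/\lambda^2$ per slot.

Suppose $Q\ne\emptyset$ at the end of step $t$. Let $n_a$ be the number of elements of $R_t$ in $Q$ at the end of step $t-a$. Since $n_0>0$, there is a largest $a<t$ with $n_a>a$.

We claim that these $n_a$ elements entered $Q$ during the last $2a+1$ steps. This is clear if $2a+1\ge t$. Otherwise consider the queue at the end of step $t-2a-1$. It holds at most $2a+1$ elements of $R_t$, by maximality of $a$. It holds at most $2a+1$ other elements, since they are all deleted by step $t$. The following $a+1$ steps serve the queue $4a+4$ times, so all these entries leave it by the end of step $t-a$. This proves the claim.

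Let $2^i$ be the least power of two that is at least $2a+1$; then $i<J$. Elements of $R_t$ made more than $2^i/4$ entries during the last $\min\{2^i,t\}$ steps. For each $i$, Markov's inequality bounds the probability of this event by $80\mu J/\lambda^2$. A union bound over $i$ completes the proof. □

### A.4 Proof of Proposition 2.1

For each minimization, let $e\ge0$ be the amount by which its result exceeds $\min\varphi$. Thus $\mathbb E[e]\le v/\lambda^{11}$. The slots and levels of the minimizations are deterministic.

**Lemma A.8.** *Consider a level-$j$ minimization with output $L=L_j$ and error $e$. With $A$ and $L_{j+1}$ as they are at that moment,*
$$g(L\mid Y)\le\pi_j|L\setminus Y|+e\qquad\text{for all }Y\supseteq L_{j+1}, \tag{5}$$
$$g(U)-g(U\cap L)\ge\pi_j|U\setminus L|-e\qquad\text{for all }U\subseteq A. \tag{6}$$
*The minimization uses $2^j\,\mathrm{poly}(\lambda)$ queries.*

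*Proof.* Comparing the result with its intersection with $Y$ gives $g(L)-g(L\cap Y)\le\pi_j|L\setminus Y|+e$. Comparing it with its union with $U\setminus L$ gives $g(U\cup L)-g(L)\ge\pi_j|U\setminus L|-e$. Submodularity turns these into (5) and (6).

The comparison with $P$ in line 3 and Lemma A.6(i) give
$$\pi_j|A\setminus L|\le g(A\setminus L\mid L)\le g(A\setminus L)\le\lambda^5v .$$
So $|A\setminus L_j|\le\lambda^62^j$ immediately after every level-$j$ minimization.

When a level-$j$ minimization starts, either $L_{j+1}$ was computed at most $2^j$ slots earlier, or the current slot is $2^j$. Hence $|P|\le3\lambda^62^j$. Each set evaluated is a union of at most $J$ sets covered by Lemma A.6(i). Therefore $|\varphi|\le(J+3)\lambda^5v\le\lambda^6v$. Apply Fact 3 to $\varphi/(\lambda^6v)$ with $\xi=\lambda^{-17}$. □

Level $j$ runs once every $2^j$ slots, and its screening costs $\mathcal O(2^j)$ queries. This proves the query bound in Proposition 2.1.

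Now fix $t$ and let $s=5t$. Call a level-$j$ minimization *recent* if its slot lies in $(s-4\cdot2^j,s]$. There are at most four per level. Let $Z^j$ be the union of the outputs of recent minimizations at levels at least $j$, and set $Z_t=Z^0$.

**Lemma A.9.** *We have $R_t\subseteq T_t\cup Z_t$, and part (b) of Proposition 2.1 holds.*

*Proof.* An element released at age $y$ enters $T$ by age $2y-1$, unless it is first deleted or readmitted. Otherwise two younger elements would enter $T$ in each of $y$ slots. But only $2y-2$ larger stamps exist by then, and each stamp accounts for at most one entry. Once in $T$, an element stays until it is deleted or readmitted.

Let $u\in R_t\setminus T_t$ have class $j$ in slot $s$, that is, $2^{j+1}-1\le\mathrm{age}(u)<2^{j+2}-1$. By the previous paragraph, $u$ was still held after the slot in which its age was $2^j$. So it belonged to $L_j$ in that slot. That version of $L_j$ was computed no earlier than the stamp of $u$, and is therefore recent. Thus $u\in Z^j$. This proves the inclusion. Since stamps are distinct, it also gives
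$$|R_t\setminus(T_t\cup Z^{j+1})|\le4\cdot2^j\qquad\text{for every }j. \tag{7}$$

Fix $Y\supseteq T_t$, and add the recent outputs to it in decreasing order of level. When a level-$j$ output $L$ is added, the current set $Y'$ contains $T_t\cup Z^{j+1}$. The version of $L_{j+1}$ used to compute $L$ is empty or recent, so (5) applies.

Every element of $L\setminus Y'$ was active when $L$ was computed. At most $4\cdot2^j$ of them have since been deleted, and (7) bounds the others. Hence $g(L\mid Y')\le8v/\lambda+e$.

Summing gives a bound on $g(Z_t\mid Y)$ that does not depend on $Y$. Its expectation is at most $4J(8v/\lambda+v/\lambda^{11})\le\alpha v\le\alpha\Lambda_t$. □

**Lemma A.10.** *Part (a) of Proposition 2.1 holds.*

*Proof.* Let $m(U)=\min_{U'\subseteq U}g(U')$. This function is nonincreasing. It is also submodular: apply submodularity of $g$ to minimizers for two sets. Write $T=T_t$. We must bound $v-m(T)$, which always lies in $[0,v]$.

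Suppose the queue is empty at the end of step $t$, so that $T\subseteq A$. For $u\in T$ let
$$\nu(u)=m(T_{<u})-m(T_{<u}\cup\{u\})\ge0 .$$
These numbers sum to $v-m(T)$. If $\nu(u)>0$, a minimizer $U$ within $T_{<u}\cup\{u\}$ contains $u$. Lemma A.6(ii) then gives
$$\nu(u)\le-g(u\mid U\setminus\{u\})\le-g(u\mid A_{<u})\le4\lambda^8v/\mathrm{age}(u). \tag{8}$$

Each $u\in T$ was released, after its latest admission, because it had age at least $2^j$ and was missing from a level-$j$ output. That output was computed no earlier than the stamp of $u$. Charge $u$ to this minimization.

Consider the $i$-th most recent level-$j$ minimization, with slot $s'$, output $L$ and error $e$. Let $T^-$ be the elements of $T$ with stamp at most $s'$. All of them were in $A$ during this minimization, and they include every element charged to it. Let $U$ minimize $g$ over subsets of $T^-$.

If $u\in T^-$ has $\nu(u)>0$, submodularity of $m$ gives $m(T^-)<m(T^-\setminus\{u\})$, so $u\in U$. The charged elements with $\nu(u)>0$ therefore lie in $U\setminus L$. Since $g(U)\le g(U\cap L)$, inequality (6) gives
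$$|U\setminus L|\le e/\pi_j=e\lambda2^j/v .$$

Each charged element now has age at least $\max\{2^j,s-s'\}\ge i2^j/2$. By (8), the total of $\nu$ charged to this minimization is at most $8\lambda^9e/i$.

There are $J$ levels, and $\sum_{i\le5k}1/i\le J$. Adding the event of Lemma A.7 gives
$$\mathbb E[v-m(T)]\le8\lambda^9J^2\frac v{\lambda^{11}}+\frac{80J^2\Lambda_t}{\lambda^2}\le\frac{88J^2}{\lambda^2}\Lambda_t\le\alpha\Lambda_t .\qquad\square$$

This completes the proof of Proposition 2.1.

## B PROOFS FOR SECTION 3

### B.1 Approximation Ratio

**Case $k\ge\alpha^{-3}$.** A core has at most $\kappa+2q$ elements. Between consecutive checkpoints, at most $q+2d\le3q$ elements are residual. So the core and all residual elements together have size at most $k$, and every target is feasible. Each filter receives at most $3q\le k$ steps.

**Lemma B.1.** *For every offset and every $t$, we have $\mathbb E[f(\widehat S_t)]\ge(1/4-16\alpha)\mathrm{OPT}_t$.*

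*Proof.* Let $t_0\le t$ be the latest checkpoint. Let $O$ be a best subset of $X_t$ of size at most $\kappa$. Keeping the $\kappa$ largest weights of an optimal solution in Fact 1 shows that
$$f(O)\ge(\kappa/k)\mathrm{OPT}_t\ge(1-6\alpha)\mathrm{OPT}_t .$$

Condition on the band states at $t_0$, on the returned round $r$, and on all rounds before $r$. This fixes $x=x_r$, $Y_x$, $O'=O\setminus N$ and $x^*=\max\{q,|O\cap N|\}\in[q,\kappa]$. The randomness of round $r$ is still fresh. Until the averaging step, expectations are conditional on this information.

*The core.* We have $|O\cap C|\le\kappa+q-x^*$ and $p\ge\kappa+2q-x-1$. By (1), $\alpha|O\cap C|\le q-1$. Hence $p-(1+\alpha)|O\cap C|\ge x^*-x$. With $\Sigma=\sum_{u\in(O\cap C)\setminus E}f(u\mid I)^+$, Lemma A.4(iii) gives
$$\mathbb E[f(I)-\Sigma]\ge f(Y_x)+\mathbb E[\sigma](x^*-x)-\alpha\,\mathrm{OPT}_t. \tag{9}$$

Let $U$ be any set of active residual elements. Order $I$ as it was constructed and put $U$ last. Fact 1 gives
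$$g(U)\le f\big((I\cap X_t)\cup U\big)+\omega+\omega'\le\Gamma+\omega'. \tag{10}$$

*The coupling.* Let $T$ and $Z$ be the filter's sets at time $t$. Define a second execution with the same $I$ and $E$. In it, reverse the coins of the residual elements in $O$, keep all other coins, and give the filter independent internal randomness. Call its sets $T'$ and $Z'$. Given $I$ and $E$, the two executions have the same distribution. Put
$$W=I\cup T\cup T'\cup Z\cup Z'.$$

Given the core and the coins, each filter sees a fixed sequence, so Proposition 2.1 applies. By (10), its value $\Lambda$ at the current step is at most $\Gamma+\omega'$. Submodularity gives
$$f(W)\le g(T)+g(T')-g(T\cap T')+g(Z\mid T\cup T')+g(Z'\mid T\cup T'\cup Z).$$
Apply part (a) to $T\cap T'\subseteq T$, and part (b) to the last two terms. Since $g(\emptyset)=f(I)$,
$$\mathbb E[f(W)]\le2\,\mathbb E[g(T)]-\mathbb E[f(I)]+3\alpha\,\mathbb E[\Gamma+\omega']. \tag{11}$$

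A residual element of $O$ is active at time $t$ and has heads in one execution. It therefore belongs to $W$. Hence $O'\setminus W\subseteq(O\cap C)\setminus E$, which gives $f(W\cup O')\le f(W)+\Sigma$.

Now take $u\notin O'\cup Y_x$. If $u$ is tested in round $r$, it is not residual, and it lies in $W$ only if its test coin is heads. If it is untested, it lies in $W$ only if it is residual and its residual coin is heads. That coin is the same in both executions, because all residual elements of $O$ lie in $O'$. So $\Pr[u\in W]\le1/2$. Fact 2, applied to $U\mapsto f(U\cup O'\cup Y_x)$, yields
$$\tfrac12f(O'\cup Y_x)\le\mathbb E[f(W\cup O')]\le\mathbb E[f(W)+\Sigma]. \tag{12}$$

Combine (9), (11) and (12). Then apply (2), using $|O\cap N|\le x^*$. We obtain
$$4\,\mathbb E[g(T)]\ge f(O)-\zeta+\mathbb E[z_r](x^*-x_r)-2\alpha\,\mathrm{OPT}_t-6\alpha\,\mathbb E[\Gamma+\omega'].$$

*Averaging.* Remove the conditioning. The number $x^*$ is the same in all rounds, and $r$ is uniform and independent of them. Lemma A.5 thus gives $\mathbb E[z_r(x^*-x_r)]\ge-3\alpha\,\mathbb E[\Gamma]$. Lemmas A.2–A.4 give
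$$\mathbb E[\zeta]\le5\alpha\,\mathrm{OPT}_t,\qquad\mathbb E[\Gamma]\le(1+\alpha)\mathrm{OPT}_t,\qquad\mathbb E[\omega']\le9\alpha\,\mathrm{OPT}_t .$$
Since $\alpha\le1/100$, it follows that
$$4\,\mathbb E[g(T)]\ge f(O)-17\alpha\,\mathrm{OPT}_t\ge(1-23\alpha)\mathrm{OPT}_t .$$
Finally, (10) gives $\mathbb E[f(\widehat S_t)]\ge\mathbb E[g(T)]-10\alpha\,\mathrm{OPT}_t$. □

We now pass from the target to the output. A non-checkpoint update either deletes a core element or causes at most one filter step. It changes the target by at most $15$ elements. At a checkpoint, the distance to the new target is at most $2k$. So $i\ge0$ updates after the latest checkpoint,
$$|S_t\triangle\widehat S_t|\le\Big(2k-(i+1)\frac{2k}{\alpha d}\Big)^+.$$
This is zero once $i+1\ge\alpha d$. Before the first positive checkpoint, the distance is always zero.

Thus, for a fixed $t$, all but an $\alpha$ fraction of the offsets guarantee $S_t=\widehat S_t$ on every execution. Since $f\ge0$, Lemma B.1 gives
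$$\mathbb E[f(S_t)]\ge(1-\alpha)(1/4-16\alpha)\mathrm{OPT}_t\ge(1/4-\epsilon)\mathrm{OPT}_t .$$

**Case $k<\alpha^{-3}$.** Maintain the same bands, and treat every update as a checkpoint with $d=0$. Lemmas A.1–A.3 apply unchanged. If $\Delta=0$, then $\mathrm{OPT}_t=0$, and we output $\emptyset$.

Otherwise put $Y_0=\emptyset$. For each $x\in\{0,\dots,k\}$, run EXTEND$(Y_x,k-x)$ with two changes: always select an exact maximum, and test every selected element. Output the best of the resulting sets $I\cap X_t$.

Let $O$ be optimal. Condition on the bands, and consider the run with $x=|O\cap N|$. Here $O'=O\setminus N=O\cap C$ has at most $p=k-x$ elements. If $p>0$, every untested candidate has final marginal at most $\sigma+\theta_{\min}$. The proof of Lemma A.4(iii), without the factor $1+\alpha$, therefore gives
$$\mathbb E\Big[f(I)-\sum_{u\in O'}f(u\mid I)^+\Big]\ge f(Y_x)-\alpha\,\mathrm{OPT}_t .$$
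This inequality is trivial if $p=0$. By Fact 2,
$$\tfrac12f(O'\cup Y_x)\le\mathbb E[f(I\cup O')]\le2\,\mathbb E[f(I)]-f(Y_x)+\alpha\,\mathrm{OPT}_t .$$
Use (2) if $x>0$, and use $O'=O$ if $x=0$. In both cases $4\,\mathbb E[f(I)]\ge f(O)-\zeta-2\alpha\,\mathrm{OPT}_t$. Removing inactive elements loses at most $\omega$. Averaging over the bands gives
$$\mathbb E[f(S_t)]\ge(1/4-3\alpha)\mathrm{OPT}_t\ge(1/4-\epsilon)\mathrm{OPT}_t .$$

### B.2 Consistency and Query Complexity

**Consistency.** Suppose $k\ge\alpha^{-3}$. Line 6 of Algorithm 1 adds an element only when the current set is contained in the feasible target. So every output is feasible. By (1), an update makes at most
$$16+\lceil2k/(\alpha d)\rceil\le16+4\alpha^{-3}$$
changes. If $k<\alpha^{-3}$, any two outputs differ in at most $2\alpha^{-3}$ elements.

**Query complexity.** Singleton values are queried once and stored. Lemma A.1 covers the bands. Forming $D$, $C$ and the seeds needs no further queries, because all weights are stored.

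Suppose $k\ge\alpha^{-3}$. By Lemma A.4(i), BUILDCORE uses $\mathcal O(\ell G^2M)=k\cdot\mathrm{poly}(\log k,1/\alpha)$ queries. By Proposition 2.1, the whole life of a filter has the same bound. The expected number of positive checkpoints among the first $t$ updates is $t/d\le2t/(\alpha^2k)$. The filter started at time $0$ uses at most $t\cdot\mathrm{poly}(\log k,1/\alpha)$ queries by time $t$. These costs total $t\cdot\mathrm{poly}(\log k,1/\alpha)$ in expectation.

If $k<\alpha^{-3}$, the calls of EXTEND cost $\mathcal O(k^2GM)=\mathrm{poly}(1/\alpha)$ queries per update.

Since $\alpha=\Theta(\epsilon)$, this completes the proof of Theorem 3.1. □
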